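# Boundary Values of the Asymptotic Variance for Random Matrix Products in SL(2,ℝ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider products of i.i.d. matrices with a compactly supported law on $SL(2,\mathbb R)$. The asymptotic variance is known to be analytic on the dense set of strongly irreducible and proximal laws. We determine all its limit values at every other law, for weak convergence with supports in a common compact set. Let $s^2$ denote the variance along the invariant line or pair of lines. At a law with exactly one invariant line, zero Lyapunov exponent and $s>0$, the limit values fill $[s^2/3,s^2]$. At a dihedral law they fill $[s^2/3,s^2/2]$. The variance is unbounded precisely near the diagonalisable laws and the laws that are unipotent up to sign. The proof rests on an exact formula for the variance in terms of the mutual logarithmic energy of the forward and backward stationary measures.

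## 1. Introduction

Since the work of Furstenberg and Kesten [12], the growth of a product $A^n=A_n\cdots A_1$ of i.i.d. matrices with law $\mu$ has been described by two numbers, the Lyapunov exponent and the asymptotic variance:
$$\lambda_\mu=\lim_{n\to\infty}\frac1n\mathbb E\ln\|A^n\|,\qquad \sigma_\mu^2=\lim_{n\to\infty}\frac1n\mathbb E\big[(\ln\|A^n\|-n\lambda_\mu)^2\big].$$

Much is known about the dependence of $\lambda_\mu$ on $\mu$. Analyticity results are due to Peres [16] and to Amorim, Durães and Melo [1]. Kifer [14] showed that a rare perturbation of a reducible law can make the exponent jump. Bocker-Neto and Viana [5], and Avila, Eskin and Viana [2], proved that this cannot happen when the supports also converge.

For the variance, Chalhoub, Goverse, Lamb and Rasmussen [7] proved analyticity in total variation near every compactly supported, strongly irreducible and proximal law. These laws are dense, so their theorem raises a question: *what are the boundary values of the analytic function $\mu\mapsto\sigma^2_\mu$?* We answer it for all compactly supported laws on $SL(2,\mathbb R)$.

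The closest earlier results concern particular families. Ramola and Texier [17] found, by a non-rigorous approximation, that in the continuum Dirac model with random mass the variance saturates at one third of the disorder strength at low energy. Comets, Giacomin and Greenblatt [9] obtained rigorous small-coupling asymptotics for the variance of a related diffusion. Drabkin and Schulz-Baldes [11] treated families close to the identity, and Texier [18] gave formulae for the variance in terms of the spectral problem for the transfer operator. Barrientos and Malicet [3] proved limit theorems for a fixed, possibly reducible, law with a simple top exponent.

We make no assumption on the form of the perturbation. The constant $1/3$ of [17] turns out to be the universal lower bound at reducible and dihedral laws with zero exponent. It is one end of an interval, all of whose points occur. At the critical triangular and dihedral laws, the other end is the limit along every line segment of strongly irreducible and proximal laws.

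Several ingredients come from earlier work. The explicit solution of the cohomological equation is that of Benoist and Quint [4]. Energies of stationary measures are used in [2, 13]. The picture of a random walk in the logarithmic distance to an invariant line appears in [8, 10, 17]. The symmetrisation in Section 4 is the one behind Lehmann's two-sample statistic [15].

## 2. Set-up and Statement of the Main Results

A *law* is a compactly supported Borel probability measure on $SL(2,\mathbb R)$. We write $\Gamma_\mu$ for the closed group generated by the support of $\mu$, and $\check\mu$ for the law of $A^{-1}$. Points of the projective line $\mathbf P^1$ are represented by unit vectors. Put
$$d(x,y)=|x\wedge y|,\qquad D(x,y)=-\ln d(x,y),\qquad \xi(A,x)=\ln\|Ax\|.$$
The function $d$ is a metric on $\mathbf P^1$. Since $\det A=1$,
$$D(Ax,Ay)=D(x,y)+\xi(A,x)+\xi(A,y).\tag{2.1}$$

**Definition 2.1.** A law is *regular* if it is strongly irreducible and proximal. Equivalently, $\Gamma_\mu$ is non-compact and preserves no finite set of lines. A law is *dihedral* if $\Gamma_\mu$ is non-compact and preserves a pair of lines, but no single line.

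**Definition 2.2.** We write $\mu_k\to\mu$ if the laws converge weakly and are supported in a common compact set. The set $\mathcal V(\mu)\subset[0,\infty]$ of *boundary values* at $\mu$ consists of all limits of $\sigma^2_{\mu_k}$, where $\mu_k$ is regular and $\mu_k\to\mu$.

If $\mu$ has an invariant line $p$, then $\lambda_\mu=|\mathbb E\,\xi(A,p)|$, and we set $s^2=\operatorname{Var}\xi(A,p)$. If $\mu$ is dihedral, we set $s^2=\lim_n\frac1n\mathbb E(\ln\|A^n\|)^2$, which exists and is positive by Lemma 3.5. In both cases $s^2$ is unchanged by conjugation and by passing to $\check\mu$.

We can now state the main result. The stabiliser of three lines is finite, so every law belongs to exactly one of the eight cases.

**Theorem 2.3.** *For every compactly supported law $\mu$ on $SL(2,\mathbb R)$, the set $\mathcal V(\mu)$ is given by the following table.*

| | Type of $\mu$ | $\mathcal V(\mu)$ |
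|---|---|---|
| (1) | regular | $\{\sigma_\mu^2\}$ |
| (2) | $\Gamma_\mu$ compact, not contained in $\{\pm I\}$ | $\{0\}$ |
| (3) | dihedral | $[s^2/3,\ s^2/2]$ |
| (4) | exactly one invariant line, $\lambda_\mu>0$ | $\{s^2\}$ |
| (5) | exactly one invariant line, $\lambda_\mu=0<s$ | $[s^2/3,\ s^2]$ |
| (6) | exactly one invariant line, $\lambda_\mu=s=0$ | $[0,\infty]$ |
| (7) | at least two invariant lines, $\lambda_\mu>0$ | $[s^2,\infty]$ |
| (8) | at least two invariant lines, $\lambda_\mu=0$ | $[s^2/3,\infty]$ |

*In every case except possibly (6), each value is attained along a sequence that also converges in total variation.*

Thus, outside case (6), the table also gives the boundary values in the topology of [7]. Case (1) is included for completeness. The next result identifies the limits along line segments at the two critical types where the variance stays bounded.

**Theorem 2.4.** *Let $\mu$ be of type (3) or (5), and let $\rho$ be any law such that $\frac12(\mu+\rho)$ is regular. As $\varepsilon\downarrow0$, the asymptotic variance of $(1-\varepsilon)\mu+\varepsilon\rho$ tends to $s^2/2$ in case (3) and to $s^2$ in case (5).*

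For a regular law, let $\nu$ and $\check\nu$ be the stationary measures of $\mu$ and $\check\mu$. Their *mutual energy* is
$$\mathcal E=\iint D(x,y)\,d\nu(x)\,d\check\nu(y).$$
Writing $\xi=\xi(A,x)$ and $\check\xi=\xi(A^{-1},y)$, define
$$\Phi(A,x,y)=\xi\check\xi-\tfrac12(\xi+\check\xi)\big(D(Ax,y)+D(x,A^{-1}y)\big).$$
Since $\xi+\check\xi=\xi(A^{-1},y)-\xi(A^{-1},Ax)=O(d(Ax,y))$, the function $\Phi$ is continuous once we give it the value $\xi\check\xi$ on $\{Ax=y\}$. Let $r(A)$ denote the spectral radius.

**Theorem 2.5.** *Let $\mu$ be regular and supported in $\{\|A\|\le\eta\}$. Then*
$$\sigma_\mu^2=2\lambda_\mu\mathcal E-\lambda_\mu^2+\iiint\Phi\,d\mu\,d\nu\,d\check\nu,\tag{2.2}$$
*and, with a constant $C$ depending only on $\eta$,*
$$\sigma_\mu^2\ \ge\ \frac13\int(\ln r(A))^2\,d\mu(A)-C\sqrt{\lambda_\mu}.\tag{2.3}$$

By cases (5) and (8), the constant $1/3$ in (2.3) cannot be increased.

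The proof is organised as follows. Section 3 contains two estimates on stationary measures, and Section 4 proves Theorem 2.5. By (2.2), the behaviour of the variance is decided by the product $\lambda_\mu\mathcal E$. In Section 5 we show that at a law of type (3) or (5) its limits are given by $\int h^2$, where $h$ solves a linear differential equation and is both convex and log-concave. Convexity gives the lower endpoint and log-concavity the upper one. Section 6 completes the classification.

## 3. Preliminaries

Throughout, $\eta$ bounds the norms of the matrices in the supports, so each of them distorts $d$ by a factor of at most $\eta^2$. We use the following classical results.

**Theorem 3.1** ([6, Chapters II and III]). *Let $\mu$ be regular. Then $\lambda_\mu>0$, there is a unique stationary measure $\nu$, it has no atoms, and $\lambda_\mu=\iint\xi\,d\mu\,d\nu$. Almost surely $A_1\cdots A_n\nu$ converges to a Dirac mass $\delta_Z$, and $Z$ has law $\nu$.*

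If $\mu$ is regular, so are $\check\mu$ and $\mu^{*n}$. Since $\|g^{-1}\|=\|g\|$, the law $\check\mu$ has the same exponent and variance as $\mu$. For $\mu^{*n}$ both are multiplied by $n$.

We also use three standard facts about arbitrary laws.

- The exponent satisfies $0\le\lambda_\mu\le\frac1n\mathbb E\ln\|A^n\|$ and is upper semicontinuous.
- Weak limits of stationary measures are stationary for the limit law, and every stationary measure $\nu$ satisfies $\iint\xi\,d\mu\,d\nu\le\lambda_\mu$.
- The atoms of maximal mass of a stationary measure form a finite invariant set.

Let $\mathcal B(z,t)=\{x:D(x,z)>t\}$ and $Q_\nu(t)=\sup_z\nu(\mathcal B(z,t))$. The first lemma is a form of Guivarc'h's regularity theorem [6, Chapter VI] in which the dependence on the scale is explicit.

**Lemma 3.2.** *Let $\mu$ be regular and suppose that $Q_\nu(\ell)\le2/5$ for some $\ell\ge1$. Then $Q_\nu(t)\le Ce^{-ct/\ell}$ for all $t\ge0$, where $C,c>0$ depend only on $\eta$.*

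*Proof.* Put $K=2\ell+\ln(17\eta^2)$, $I=\mathcal B(z,t+K)$ and $I'=\mathcal B(z,t)$. It suffices to prove that $\nu(I)\le\frac23\nu(I')$.

For $u,u'\in I$ and $v,v'\notin I'$, the triangle inequality gives
$$\frac{d(u,u')\,d(v,v')}{d(u,v)\,d(u',v')}\le 8e^{-t-K}\Big(\frac1{d(z,v)}+\frac1{d(z,v')}\Big)\le16e^{-K}.$$
This ratio is invariant by (2.1), and $d\le1$. Hence $\operatorname{diam}(gI)\operatorname{diam}(g(\mathbf P^1\setminus I'))\le16e^{-K}$ for every $g\in SL(2,\mathbb R)$.

Let $g_n=A_1\cdots A_n$, and let $n_*\ge1$ be the first time at which $\operatorname{diam}(g_n^{-1}I)\ge\eta^{-2}e^{-\ell}$. At that time both $g_n^{-1}I$ and the complement of $g_n^{-1}I'$ have diameter less than $e^{-\ell}$. So the bounded martingales $M_n=\nu(g_n^{-1}I)$ and $M_n'=\nu(g_n^{-1}I')$ satisfy $M_{n_*}\le2/5$ and $M'_{n_*}\ge3/5$.

On $\{n_*=\infty\}$ we have $M_n\le2/5$ for all $n$. By Theorem 3.1 the limit of $M_n$ is $0$ or $1$ almost surely, so on this event it is $0$. Optional stopping gives $\nu(I)\le\frac25\mathbb P(n_*<\infty)\le\frac23\nu(I')$. ∎

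Since $\nu$ has no atoms, the lemma applies to each regular law for some $\ell$. In particular $\sup_z\int D(z,\cdot)^2\,d\nu<\infty$.

For a sequence of regular laws $\mu_k$, we write $\lambda_k,\sigma_k^2,\nu_k,\check\nu_k,\mathcal E_k$ for the associated objects.

**Corollary 3.3.** *Suppose that $\mu_k\to\mu$, $\nu_k\to\bar\nu$ and $\check\nu_k\to\bar\nu'$. If one of $\bar\nu,\bar\nu'$ has no atom of mass greater than $1/3$, then its function $Q$ decays exponentially, and $\mathcal E_k\to\iint D\,d\bar\nu\,d\bar\nu'<\infty$.*

*Proof.* By compactness, the hypothesis of Lemma 3.2 holds for the corresponding sequence with a fixed $\ell$ and all large $k$. The conclusion of that lemma passes to the limit and makes $D$ uniformly integrable. ∎

For a signed measure $m$, put $\mathcal I(m)=\iint D\,dm\,dm$. The next lemma shows that a small exponent forces $\nu$ to be almost invariant.

**Lemma 3.4.** *Let $\mu$ be regular, $g\in SL(2,\mathbb R)$ and $m=g\nu-\nu$.*

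(a) *For distinct $p,q\in\mathbf P^1$ and $X=D(\cdot,p)-D(\cdot,q)$,*
$$\int_{\mathbb R}m\{X>t\}^2\,dt\le\mathcal I(m),\qquad\int_0^\infty m(\mathcal B(p,t))^2\,dt\le\mathcal I(m).$$

(b) *$\int\mathcal I(g\nu-\nu)\,d\mu^{*n}(g)=2n\lambda_\mu$.*

(c) *If $z=\ln r(g)>0$, and $p,q$ are the attracting and repelling lines of $g$, then for every interval $I$,*
$$2z\,\nu\{X\in I\}\le\big((|I|+2z)\,\mathcal I(m)\big)^{1/2}.$$

*Proof.* (a) Let $\zeta(x)=(x\wedge q)/(x\wedge p)$, so that $X=\ln|\zeta|$. The kernel $D(x,x')$ differs from $-\ln|\zeta-\zeta'|$ by integrable functions of one variable. These do not affect $\mathcal I(m)$, since $m$ has total mass zero. Now
$$-\ln|\zeta-\zeta'|=-\max(X,X')+\lim_{\theta\uparrow1}\sum_{j\ge1}\frac{\theta^j}{j}\operatorname{sgn}(\zeta\zeta')^je^{-j|X-X'|}.$$
The convergence is dominated, because $|1-\theta w|\ge\frac12|1-w|$ for $|w|\le1$. Each kernel in the sum is positive semidefinite. Moreover,
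$$\iint-\max(X,X')\,dm\,dm=\iint\min(X,X')\,dm\,dm=\int m\{X>t\}^2\,dt.$$
This proves the first inequality. For the second, take $q\perp p$. Then $D(\cdot,p)=\frac12\ln(1+e^{2X})$ is an increasing function of $X$ with derivative at most one.

(b) Expand $\mathcal I(g\nu-\nu)$ into three terms. By (2.1) and stationarity, their averages are $\mathcal I(\nu)+2n\lambda_\mu$, $-2\mathcal I(\nu)$ and $\mathcal I(\nu)$.

(c) We have $X(gx)=X(x)+2z$, so $m\{X>t\}=\nu\{t-2z<X\le t\}$. Integrate over $t\in I+[0,2z]$, and apply the Cauchy–Schwarz inequality and (a). ∎

We finish with a normalisation for laws that exchange two lines.

**Lemma 3.5.** *Suppose that $\mu$ preserves $\{e_1,e_2\}$ and gives positive mass to antidiagonal matrices. After conjugation by a diagonal matrix, $\int\xi(A,e_1)\,d\mu=0$. Then $\lambda_\mu=0$ and*
$$\lim_n\tfrac1n\mathbb E(\ln\|A^n\|)^2=\int\xi(A,e_1)^2\,d\mu,$$
*which is positive if $\Gamma_\mu$ is non-compact. If $\mu_k\to\mu$, a convergent sequence of diagonal conjugations makes $\int\xi(A,e_1)\,d\mu_k=0$ for all large $k$.*

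*Proof.* After conjugation by $\operatorname{diag}(e^c,e^{-c})$, the integral $\int\xi(A,e_1)\,d\mu$ is a non-constant affine function of $c$. The corresponding functions for $\mu_k$ converge to it locally uniformly. This gives the first and last assertions.

On the support of $\mu$ we have $\xi(A,e_2)=-\xi(A,e_1)$. So, after normalisation, $\xi(A^n,e_1)$ is a martingale whose increments have conditional variance $\int\xi(A,e_1)^2d\mu$, and its modulus is $\ln\|A^n\|$. If this variance vanishes, the support consists of rotations. ∎

## 4. The Variance and the Mutual Energy

In this section $A,x,y$ are independent with laws $\mu,\nu,\check\nu$. Define
$$U(A,x,y)=\ln\frac{|Ax\wedge y|}{|x\wedge y|},\qquad W(A,x)=\int U\,d\check\nu(y),\qquad \check W(A,y)=\int U\,d\nu(x).$$
With $\phi(v)=\int D(v,y)\,d\check\nu(y)$, we have $W(A,x)=\xi(A,x)-\phi(Ax)+\phi(x)$. The first lemma does not require $\mu$ to be regular.

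**Lemma 4.1.** *Let $\mu$ be any law. Let $\nu,\check\nu$ be stationary for $\mu,\check\mu$, with $\sup_v\int D(v,y)^2d\check\nu(y)<\infty$, and put $\lambda=\mathbb E\,\xi(A,x)$. Then $\mathbb E[W\mid x]=\lambda$, and*
$$\mathbb E(W-\lambda)^2=2\lambda\,\mathbb ED(x,y)-\lambda^2+\mathbb E\Phi.$$

*Proof.* Let $D_1=D(Ax,y)$ and $D_0=D(x,A^{-1}y)$. Both have the law of $D(x,y)$, and (2.1) gives $D_1-D_0=\xi-\check\xi$. Hence $\mathbb E\check\xi=\lambda$. Averaging the same relation over $(A,y)$ gives $\mathbb E[W\mid x]=\lambda$.

Therefore $\xi-\lambda-\phi(Ax)$ has conditional mean $-\phi(x)$ given $x$. Since $\phi(Ax)$ and $\phi(x)$ have the same law,
$$\mathbb E(W-\lambda)^2=\mathbb E(\xi-\lambda-\phi(Ax))^2-\mathbb E\phi(x)^2=\mathbb E[\xi^2-2\xi D_1]-\lambda^2+2\lambda\,\mathbb ED(x,y).$$
Finally, $D_1-D_0=\xi-\check\xi$ yields the pointwise identity
$$\xi^2-2\xi D_1=\Phi-\tfrac12(D_1^2-D_0^2),$$
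and the last term has mean zero. ∎

*Proof of Theorem 2.5.* Write $\lambda=\lambda_\mu$ and $x_j=A^jx$. Then
$$\xi(A^n,x)-n\lambda=\sum_{j=1}^n\big(W(A_j,x_{j-1})-\lambda\big)+\phi(x_n)-\phi(x).$$
The summands are stationary martingale differences, and $\phi$ is bounded. Also $0\le\ln\|A^n\|-\xi(A^n,x)\le D(x,w_n)$, where $w_n$ is a direction most contracted by $A^n$. This upper bound is bounded in $L^2$ by Lemma 3.2. Hence $\sigma_\mu^2=\mathbb E(W-\lambda)^2$, and (2.2) follows from Lemma 4.1.

Applying the same argument to $\check\mu$, we obtain
$$2(\sigma^2_\mu+\lambda^2)=\mathbb EW^2+\mathbb E\check W^2.\tag{4.1}$$

To prove (2.3), fix $A$ with $z=\ln r(A)\in(0,\ln\eta]$, and let $X$ be the coordinate of Lemma 3.4(c) for $A$. Put $u=X(x)-X(y)$. In an eigenbasis of $A$ we find
$$U=\ln\frac{|e^{u+z}-\epsilon e^{-z}|}{|e^u-\epsilon|},\qquad\epsilon=\epsilon(x,y)\in\{\pm1\}.$$
This formula has three consequences:

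- $U$ has the sign of $u+z$;
- $|U-z\operatorname{sgn}u|\le Ce^{-|u|}$ when $|u|\ge2z+1$;
- $0\le U\le C+|\ln|u||$ when $-z<u<0$.

Let $H$ be the distribution function of $X$ under $\frac12(\nu+\check\nu)$, which is continuous. Set
$$\omega=\sup_t\big(H(t+1)-H(t)\big),\qquad\psi_0=2H-1,\qquad\psi(t)=\int_t^{t+1}\psi_0.$$
Then $\psi$ is non-decreasing and $2\omega$-Lipschitz, and $|\psi-\psi_0|\le2\omega$. So $\gamma=\psi(X(x))-\psi(X(y))$ satisfies $\gamma u\ge0$ and $|\gamma|\le2\omega|u|$. The three properties of $U$ give, pointwise,
$$\gamma U\ge z|\gamma|-C\omega.\tag{4.2}$$

The variable $\psi_0(X)$ is uniform on $[-1,1]$ under $\frac12(\nu+\check\nu)$. Hence $\int\psi_0(X)^2\,d(\nu+\check\nu)=2/3$. Its distribution functions $F,\check F$ under $\nu,\check\nu$ satisfy $F(t)+\check F(t)=1+t$, and so
$$\iint|\psi_0(X(x))-\psi_0(X(y))|\,d\nu\,d\check\nu=\int_{-1}^1(F+\check F-2F\check F)\,dt\ge\int_{-1}^1\frac{1-t^2}2\,dt=\frac23.$$

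Now use $W^2\ge2z\psi W-z^2\psi^2$ and $\check W^2\ge-2z\psi\check W-z^2\psi^2$. Together with (4.2), these give
$$\int W^2d\nu+\int\check W^2d\check\nu\ge2z\iint\gamma U\,d\nu\,d\check\nu-z^2\int\psi(X)^2d(\nu+\check\nu)\ge\frac23z^2-Cz\omega.$$
By Lemma 3.4(c),
$$z\omega\le C\,\mathcal I(A\nu-\nu)^{1/2}+C\,\mathcal I(A^{-1}\check\nu-\check\nu)^{1/2}.$$
The resulting inequality is trivial when $z=0$. Integrating it over $A$, and using (4.1), Lemma 3.4(b) and $\lambda^2\le C\sqrt\lambda$, we obtain (2.3). ∎

We record a consequence of (2.2). Suppose that $\mu_k\to\mu$, $\nu_k\to\bar\nu$ and $\check\nu_k\to\bar\nu'$. Then $\lambda_k\to\bar\lambda=\iint\xi\,d\mu\,d\bar\nu$, and
$$\sigma_k^2-2\lambda_k\mathcal E_k\longrightarrow\iiint\Phi\,d\mu\,d\bar\nu\,d\bar\nu'-\bar\lambda^2.\tag{4.3}$$

## 5. The Scaling Limit at a Critical Law

In this section $\mu_k\to\mu$ is a sequence of regular laws and $\lambda_\mu=0$, so that $L=1/\lambda_k\to\infty$. We pass to subsequences freely. We also conjugate the $\mu_k$ by convergent sequences of matrices, which leaves $\lambda_k$ and $\sigma_k^2$ unchanged and changes $D$ by $O(1)$. Constants may depend on the sequence and on fixed parameters, but not on $k$, $A$ or $x$.

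Let $\Sigma$ be $\{e_1\}$ or $\{e_1,e_2\}$, and let $N=|\Sigma|$. Define
$$T(x)=\sum_{p\in\Sigma}D(x,p),\qquad\Pi_k(t)=\frac{L^2}N\sum_{p\in\Sigma}\mu_k\{T(Ap)\le tL\},\qquad a_k=L\int\xi(A,e_1)\,d\mu_k.$$
Note that $e^{-T(x)}\le\operatorname{dist}(x,\Sigma)\le\sqrt2\,e^{-T(x)}$. The function $\Pi_k$ is the rescaled rate at which $\Sigma$ is displaced, and $a_k$ is the rescaled drift along $e_1$.

We first expand the stationarity equation. Below, $A$ and $x$ are independent with laws $\mu_k$ and $\nu_k$, and $\tau=T(x)/L$.

**Lemma 5.1.** *Suppose that $\mu$ preserves $\Sigma$ and that $\int\xi(A,e_1)\,d\mu=0$, and put $s^2=\int\xi(A,e_1)^2d\mu$. If $N=2$, suppose also that $a_k=0$. Assume that $\Pi_k(t_1)$ is bounded for some $t_1>0$, and call $A$ bad if $T(Ap)\le t_1L$ for some $p\in\Sigma$.*

*Let $f$ be smooth, with $f'$ constant near $0$ and $f'=0$ on $[t_0,\infty)$, where $t_0<t_1$. Then*
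$$(N+a_k)f'(0)+2a_k\,\mathbb E[f'(\tau)-f'(0)]+2s^2\,\mathbb Ef''(\tau)=R_k+o(1),$$
*where $R_k=L^2\,\mathbb E\big[f(\tau)-f(T(Ax)/L);\,A\text{ bad}\big]$.*

*Proof.* Bad matrices have probability $O(L^{-2})$. By (2.1),
$$\sum_{p\in\Sigma}D(Ax,Ap)=T(x)+\Delta(A,x),\qquad\Delta(A,x)=N\xi(A,x)+\sum_{p\in\Sigma}\xi(A,p).$$

If $A$ is not bad, the points $Ap$ lie within $O(e^{-t_1L})$ of distinct points of $\Sigma$. So $e^{-T(Ax)}$ and $e^{-T(x)-\Delta}$ differ by $O(e^{-t_1L})$. The function $v\mapsto f(-L^{-1}\ln v)$ has Lipschitz constant $O(e^{t_0L})$. Hence, for such $A$, we may replace $f(T(Ax)/L)$ by $f(\tau+\Delta/L)$ with an exponentially small error.

Since $\Delta$ is bounded, stationarity and Taylor's formula give
$$R_k=L^2\,\mathbb E[f(\tau+\Delta/L)-f(\tau)]+o(1)=L\,\mathbb E[f'(\tau)\Delta]+\tfrac12\mathbb E[f''(\tau)\Delta^2]+o(1).$$

When $N=2$, the sum $\xi(A,e_1)+\xi(A,e_2)=D(Ae_1,Ae_2)$ is bounded, and it is exponentially small unless $A$ is bad. Its mean is therefore $O(L^{-2})$. It follows, for both values of $N$ and each $p\in\Sigma$, that
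$$L\,\mathbb E\Delta(A,x)=N+a_k+o(1),\qquad L\,\mathbb E\Delta(A,p)=2a_k+o(1),\qquad\mathbb E\Delta(A,p)^2\to4s^2.$$

The functions $f'-f'(0)$ and $f''$ vanish on some interval $[0,\delta]$. If $\tau>\delta$, then $\Delta(A,x)=\Delta(A,p)+O(e^{-\delta L})$, where $p$ is the point of $\Sigma$ nearest to $x$. Substitution proves the lemma. ∎

**Proposition 5.2.** *Let $\mu$ be of type (5) or (3), and put $N=1$ or $N=2$ respectively. Let $\kappa=N/(2s^2)$. After passing to a subsequence and conjugating, the limit law preserves $\Sigma$, $a_k\to a\in\mathbb R$, and $\Pi_k$ converges to a non-decreasing function $\Pi:(0,\infty)\to[0,\infty]$ at its continuity points. Moreover:*

(i) *The number $t_*=\sup\{t:\Pi(t)<\infty\}$ is positive. There is a continuous non-increasing function $h$ on $[0,\infty)$, positive on $[0,t_*)$ and zero on $[t_*,\infty)$, such that on $[0,t_*)$*
$$h''=Vh,\qquad V=\frac{a^2}{4s^4}+\frac{\Pi}{2s^2},\qquad h(0)=1,\qquad h'(0)=-\kappa.$$

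(ii) *$(1-\kappa t)_+\le h(t)\le e^{-\kappa t}$ for all $t\ge0$.*

(iii) *$\displaystyle\sigma_k^2\to\frac2N\int_0^\infty h(t)^2\,dt-(2-N)s^2$.*

*If $\mu_k\ge\mu/2$ for all $k$, the conjugations can be chosen to send the invariant line or pair of $\mu$ exactly onto $\Sigma$.*

*Proof.* **Step 1: choice of coordinates.** The support of $\mu^{*2}$ contains a hyperbolic matrix. In case (5) this follows from $s>0$. In case (3), either the support of $\mu$ contains a hyperbolic matrix, or non-compactness provides two matrices in it that exchange the lines and have a hyperbolic product.

Let $O$ be a compact neighbourhood of this matrix consisting of hyperbolic matrices. If $\delta_k\to0$ slowly enough, the part of $O$ within distance $\delta_k$ of $\operatorname{supp}\mu^{*2}$ has $\mu_k^{*2}$-mass bounded below. By Lemma 3.4(b) and Markov's inequality, it contains a matrix $B_k$ with
$$\mathcal I(B_k\nu_k-\nu_k)+\mathcal I(B_k^{-1}\check\nu_k-\check\nu_k)\le C/L.$$
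If $\mu_k\ge\mu/2$, we can take $B_k\in\operatorname{supp}\mu^{*2}$.

We may assume that $B_k$ converges to a hyperbolic element of $\Gamma_\mu$. The invariant line or pair of $\mu$ consists of eigenlines of this element. Conjugate so that $B_k$ is diagonal and the limit law preserves $\Sigma$. When $N=2$, also apply Lemma 3.5, so that $a_k=0$. With $X(x)=\ln|x_1/x_2|$, Lemma 3.4(c) gives, for all intervals $I$,
$$(\nu_k+\check\nu_k)\{X\in I\}\le C\sqrt{(1+|I|)/L}.\tag{5.1}$$

By (5.1), every weak limit of $\nu_k$ or $\check\nu_k$ is carried by $\{e_1,e_2\}$. It is stationary, and $e_2$ is not an invariant line, so it is the uniform measure on $\Sigma$. Combining this with (5.1), we get for each fixed $K$
$$\sup_t\nu_k\{|T-t|\le K\}\to0,\qquad\sup_w\nu_k\big(\mathcal B(w,T(w)+2)\big)\to0.\tag{5.2}$$
The second assertion follows from the first, since $|T-T(w)|\le1$ on that ball.

For $p\in\Sigma$ and $t>0$, put $G_{k,p}(t)=\nu_k(\mathcal B(p,tL))$. By (5.1), for $0<t<t'$,
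$$G_{k,p}(t)-G_{k,p}(t')\le C\sqrt{t'-t+o(1)},\qquad\nu_k(\mathcal B(p,1))-G_{k,p}(t)\le C\sqrt{t+o(1)}.$$
Hence, along a subsequence, $G_{k,p}$ converges to a continuous non-increasing function $G_p$ with $G_p(0)=1/N$. By Helly's theorem we may also assume that $\Pi_k\to\Pi$ at continuity points.

**Step 2: displacements of $\Sigma$ are rare.** We claim that
$$0<t<t',\quad G_p(t')>0\quad\Longrightarrow\quad\mu_k\{T(Ap)\le tL\}=O(L^{-2}).\tag{5.3}$$
Suppose that $T(Ap)\le tL$ and $u\in[tL+2,\,t'L-2\ln\eta]$. The ball $\mathcal B(Ap,u)$ has $A\nu_k$-mass at least $G_{k,p}(t')$, and by (5.2) it has $\nu_k$-mass $o(1)$. Lemma 3.4(a) gives $\mathcal I(A\nu_k-\nu_k)\ge cL$. The mean of this energy is $2/L$, so (5.3) follows.

Next, $G_{e_1}=G_{e_2}$ when $N=2$. Let $0<t''<t$ and suppose that $G_{e_1}(t)>0$. By continuity and (5.3), $\mu_k\{T(Ae_1)\le tL\}\to0$. Since $\mu$ charges antidiagonal matrices, for large $k$ there is a matrix $A$ with
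$$d(Ae_1,e_2)\le\sqrt2e^{-tL},\qquad\mathcal I(A\nu_k-\nu_k)\le C/L.$$
For $u\in[t''L,\,tL-C]$ we then have
$$(A\nu_k-\nu_k)(\mathcal B(e_2,u))\ge G_{k,e_1}(t)-G_{k,e_2}(t'').$$
Lemma 3.4(a) forces $G_{e_1}(t)\le G_{e_2}(t'')$. Continuity and symmetry give the equality.

Put $G=NG_p$. Then $G(0)=1$ and $\mathbb P(\tau>t)\to G(t)$. By (5.3) and continuity, $t_*>0$ and $G=0$ on $[t_*,\infty)$.

**Step 3: the differential equation.** Apply Lemma 5.1 with $t_0<t_1<t_*$. Let $p(x)$ be the point of $\Sigma$ nearest to $x$. We have $d(Ax,Ap(x))=e^{-T(x)+O(1)}$. So, for a sufficiently large constant $K$, the triangle inequality gives
$$T(Ax)=\min\{T(x),T(Ap(x))\}+O(1)$$
whenever $T(x)>K$ and $|T(x)-T(Ap(x))|>K$. By (5.2), the remaining $x$ have mass $o(1)$, uniformly in $A$. Since bad matrices have probability $O(L^{-2})$,
$$R_k=\sum_{p\in\Sigma}\int_0^{t_0}f'(t)\,\nu_k\{p(x)=p,\ \tau>t\}\,L^2\mu_k\{T(Ap)\le tL\}\,dt+o(1)\longrightarrow\int_0^{t_0}f'G\,\Pi\,dt.$$

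The function $w=f''$ can be any element of $C_c^\infty(0,t_*)$, and $f'(0)=-\int w$. Lemma 5.1 becomes
$$-(N+a_k)\int w+2a_k\int w(t)\,\mathbb P(\tau>t)\,dt+2s^2\int w'G=-\int w(t)\Big(\int_0^tG\,\Pi\Big)dt+o(1).$$
Choose $w\ge0$ with integral one, supported where $G>3/4$. The coefficient of $a_k$ is then at least $\frac12-o(1)$, so $a_k$ is bounded. We may assume that $a_k\to a$. For general $w$ we obtain
$$2s^2G'(t)=2aG(t)-(N+a)+\int_0^tG\,\Pi\qquad(0<t<t_*).$$
Thus $h(t)=e^{-at/(2s^2)}G(t)$ solves the initial value problem in (i).

The same argument applies to $\check\mu_k$ and gives $\check G$, $\check\Pi$ and $\check a$. When $N=2$ it requires a further diagonal conjugation, which changes $T$ by $O(1)$ and so does not affect $\check G$ or $\check\Pi$. We compare the two sets of data.

- We have $\check\Pi=\Pi$ at continuity points. Indeed, up to a bounded change of the threshold, $\sum_p\mathbf 1\{T(Ap)>tL\}$ counts the pairs $(p,p')\in\Sigma^2$ with $D(Ap,p')>tL$, and $D(Ap,p')=D(p,A^{-1}p')+O(1)$.
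- We have $\check a=-a$. Both vanish when $N=2$. When $N=1$, the sum $\xi(A,e_1)+\xi(A^{-1},e_1)$ is $O(d(Ae_1,e_1))$, which has mean $O(L^{-2})$.

By uniqueness for the initial value problem, $\check G(t)=e^{-at/(2s^2)}h(t)$. Therefore $h=(G\check G)^{1/2}$ is continuous and non-increasing on $[0,\infty)$, and it vanishes on $[t_*,\infty)$. It has no zero before $t_*$, since at such a zero $h'$ would also vanish. This proves (i).

**Step 4: the two bounds.** As $V\ge0$, the function $h$ is convex on $[0,t_*)$, so $h(t)\ge1-\kappa t$ there. If $t_*<\infty$, continuity gives $\kappa t_*\ge1$. This proves the lower bound in (ii).

For the upper bound, let $b=-h'/h\ge0$. Then $b(0)=\kappa$ and $b'=b^2-V$ almost everywhere. Suppose that $b(t)^2-V(t)=-\varepsilon<0$ at some $t<t_*$. Since $V$ is non-decreasing and $b\ge0$, the function $b$ then decreases at rate at least $\varepsilon$ throughout $[t,t_*)$. It follows that $t_*<\infty$ and that $b$ is bounded. But then $h(t_*)>0$, a contradiction. Hence $b$ is non-decreasing, and $h(t)\le e^{-\kappa t}$.

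**Step 5: convergence of the energy.** Let $x,y$ be independent with laws $\nu_k,\check\nu_k$. By (5.2) and its analogue for $\check\nu_k$, with probability tending to one the numbers $T(x)$, $T(y)$ and $|T(x)-T(y)|$ all exceed a large constant. On this event, $D(x,y)=\min\{T(x),T(y)\}+O(1)$ if $p(x)=p(y)$, and $D(x,y)=O(1)$ otherwise. Hence
$$\mathbb P(D(x,y)>tL)\to\frac{G(t)\check G(t)}N=\frac{h(t)^2}N\qquad(t>0).$$

By (ii), there is a $t$ at which one of $G,\check G$ is less than $1/3$, say $G(t)<1/3$. A ball $\mathcal B(w,tL+4)$ has $\nu_k$-mass $o(1)$ if $T(w)\le tL+2$, by (5.2). Otherwise it is contained in $\bigcup_p\mathcal B(p,tL)$. So $Q_{\nu_k}(tL+4)\le2/5$ for large $k$, and Lemma 3.2 gives $\mathbb P(D(x,y)>uL)\le Ce^{-cu}$. By dominated convergence,
$$\lambda_k\mathcal E_k\to\frac1N\int_0^\infty h^2.$$

It remains to evaluate (4.3), where $\bar\nu$ and $\bar\nu'$ are uniform on $\Sigma$ and $\bar\lambda=0$. If $N=1$, then $\Phi(A,e_1,e_1)=-\xi(A,e_1)^2$, which has mean $-s^2$. If $N=2$, then $\Phi=\xi\check\xi$ on $\Sigma^2$, and its average over $x$ is zero. This proves (iii). ∎

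The two extreme functions in (ii) have $\int h^2=1/(3\kappa)$ and $\int h^2=1/(2\kappa)$. By (iii), the first gives the value $s^2/3$ for both values of $N$. The second gives $s^2$ when $N=1$ and $s^2/2$ when $N=2$. We now show that both extremes occur.

*Proof of Theorem 2.4.* Let $\mu_k=(1-\varepsilon_k)\mu+\varepsilon_k\rho$ with $\varepsilon_k\to0$, and use the last assertion of Proposition 5.2. Only $\rho$ displaces $\Sigma$, and it does so with positive probability. Hence $\Pi_k(t)/(L^2\varepsilon_k)$ converges to a positive number independent of $t>0$.

Since $t_*>0$, the function $\Pi$ is a finite constant. So $t_*=\infty$ and $V$ is constant. The only bounded solution of the problem in (i) is then $h(t)=e^{-\kappa t}$. This holds along a subsequence of every sequence $\varepsilon_k\to0$, which proves the theorem. ∎

**Corollary 5.3.** *Let $\mu$ be of type (3) or (5), and let $g_k$ be the rotation by the angle $e^{-k}$. Then $\mu_k=(1-\frac1k)\mu+\frac1k\delta_{g_k}$ is regular for large $k$, and $\sigma_k^2\to s^2/3$.*

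*Proof.* A finite set of lines preserved by $\mu$ consists of eigenlines of a fixed hyperbolic element of $\Gamma_\mu$. For large $k$, no such set is preserved by $g_k$. So $\mu_k$ is regular.

In the coordinates of Proposition 5.2, the conjugate of $g_k$ sends each $p\in\Sigma$ to a point at which $T=k+O(1)$. Fix $t<t_*$. If $\Pi_k(t)\ne0$, then $tL\ge k-O(1)$ and $\Pi_k(t)\ge L^2/(2k)\ge ck$. As $\Pi_k(t)$ is bounded, this can happen only finitely often.

Hence $\Pi=0$ on $(0,t_*)$ and $L=O(k)$. Also $a_k=O(Le^{-k}/k)\to0$. Thus $V=0$ and $h(t)=(1-\kappa t)_+$. ∎

Lemma 5.1 also settles the compact groups not covered by Corollary 3.3.

**Proposition 5.4.** *If $\Gamma_\mu=\{\pm I,\pm J\}$, where $J$ is the rotation by $\pi/2$, then $\lambda_k\mathcal E_k\to0$.*

*Proof.* By Lemma 3.2, it suffices to show that for each $\delta>0$ we have $Q_{\nu_k}(\delta L)\le2/5$ for large $k$. Suppose instead that $\nu_k(\mathcal B(p_k,\delta L))>2/5$ along a subsequence.

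As in Step 1 above, there are matrices $J_k$ approaching $\{\pm J\}$ with $\mathcal I(J_k\nu_k-\nu_k)\le C/L$. Lemma 3.4(a) gives
$$\nu_k(\mathcal B(J_kp_k,\delta L/2))\ge2/5-o(1).$$
Conjugate by matrices converging to a rotation so that $p_k=e_1$ and $J_kp_k=e_2$, and then apply Lemma 3.5. Take $\Sigma=\{e_1,e_2\}$. Each ball $\mathcal B(e_i,\delta L/3)$ now has mass greater than $3/8$, so the complement of the two has mass less than $1/4$.

Suppose that $p\in\Sigma$ and $T(Ap)\le\delta L/6$. For $u\in[\delta L/6+2,\,\delta L/3-C]$, the ball $\mathcal B(Ap,u)$ misses these two balls. So its $\nu_k$-mass is less than $1/4$, while its $A\nu_k$-mass exceeds $3/8$. As in (5.3), it follows that $\Pi_k(\delta/6)\le M$ for some constant $M$.

Lemma 5.1, with $N=2$ and $s=a_k=0$, now gives $2f'(0)\le2M(\sup f-\inf f)$. This fails for an admissible $f$ with $f'(0)=1$ and small oscillation. ∎

## 6. Proof of Theorem 2.3

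Fix a regular law $\rho$. Any mixture giving positive weight to a regular law is regular, so $(1-\varepsilon)\mu+\varepsilon\rho$ shows that $\mathcal V(\mu)$ is non-empty. Let $\mu_k\to\mu$ be any sequence of regular laws. Passing to a subsequence, assume that $\nu_k\to\bar\nu$ and $\check\nu_k\to\bar\nu'$.

**Case (1).** By Theorem 3.1, $\bar\nu=\nu$ and $\bar\nu'=\check\nu$. Corollary 3.3, (4.3) and (2.2) give $\sigma_k^2\to\sigma_\mu^2$.

In particular, the variance is continuous on each segment joining two regular laws. By the intermediate value theorem, $\mathcal V(\mu)$ is an interval for every $\mu$. The same holds for the set of limits along sequences that converge in total variation. It therefore suffices to prove the bounds in the table and to attain the endpoints.

**Case (2).** After conjugation, $\Gamma_\mu\subset SO(2)$, so the right side of (4.3) is zero. If the image of $\Gamma_\mu$ in $SO(2)/\{\pm I\}$ has at least three elements, then every invariant set has at least three points. The atoms of $\bar\nu$ then have mass at most $1/3$, and $\mathcal E_k$ is bounded by Corollary 3.3. Otherwise Proposition 5.4 applies. In both situations $\lambda_k\mathcal E_k\to0$, and so $\sigma_k^2\to0$.

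**Cases (3) and (5).** Proposition 5.2 gives the bounds. Theorem 2.4 and Corollary 5.3 attain the endpoints.

**Case (4).** Conjugating, and inverting all the laws if necessary, assume that the invariant line is $e_1$ and that $\mathbb E\,\xi(A,e_1)=\lambda_\mu$. On $\mathbf P^1\setminus\{e_1\}\cong\mathbb R$, the matrix $A$ acts as an affine map with slope $e^{2\xi(A,e_1)}$.

Suppose that $\mu$ has a stationary probability measure on $\mathbb R$, and let $\zeta,\zeta'$ be independent samples from it. Then $A^n\zeta-A^n\zeta'$ is tight, while the slope of $A^n$ tends to infinity. So $\zeta=\zeta'$ almost surely, which produces a second invariant line. Hence $\bar\nu=\delta_{e_1}$, and $\lambda_k\to\lambda_\mu$.

Let $c=\bar\nu'\{e_1\}$. Theorem 3.1 applied to $\check\mu_k$ gives
$$\lambda_\mu=\iint\xi\,d\check\mu\,d\bar\nu'\le-c\lambda_\mu+(1-c)\lambda_\mu,$$
so $c=0$. The measure $\bar\nu'$ has no other atoms, because a finite invariant subset of $\mathbb R$ would have an invariant barycentre.

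Corollary 3.3 and (4.3) show that $\sigma_k^2$ converges to the right side of the identity in Lemma 4.1, taken for $(\mu,\delta_{e_1},\bar\nu')$. For this triple $W(A,e_1)=\xi(A,e_1)$, so the limit is $s^2$.

**Case (7).** Assume that $\mu$ is diagonal with $\mathbb E\,\xi(A,e_1)=\lambda_\mu$. The coordinate $\ln|x_1/x_2|$ performs a random walk with drift, so $\bar\nu$ and $\bar\nu'$ are carried by $\{e_1,e_2\}$. Computing $\lim\lambda_k$ from each of them, we find that $\bar\nu\{e_1\}=\bar\nu'\{e_2\}=:m$ and $\lambda_k\to(2m-1)\lambda_\mu$. There are three possibilities.

- If $m=1$, the right side of (4.3) equals $s^2$. Since $\mathcal E_k\ge0$, we get $\liminf\sigma_k^2\ge s^2$.
- If $1/2<m<1$, then $\bar\nu\otimes\bar\nu'$ charges the diagonal. So $\mathcal E_k\to\infty$, and $\sigma_k^2\to\infty$ by (4.3).
- If $m=1/2$, then $\lambda_k\to0$. Applying (2.3) to $\mu_k^{*n}$ gives $n\liminf\sigma_k^2\ge n^2\lambda_\mu^2/3$ for every $n$. So $\sigma_k^2\to\infty$.

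This proves the lower bound. It also shows that $\sigma^2_k\to\infty$ whenever $\limsup\lambda_k<\lambda_\mu$.

We construct such a sequence following Kifer [14], working in the original coordinates. Let $g$ be a rotation taking the expanding line of $\mu$ to the contracting one, and put
$$\mu_k=(1-k^{-1}-k^{-2})\mu+k^{-1}\delta_g+k^{-2}\rho.$$
Among the first $k$ factors, the number not drawn from $\mu$ is tight. The law of large numbers therefore gives $k^{-1}\ln\|A^k\|\le\lambda_\mu+o(1)$ in probability.

With probability bounded below, the only such factor is a single $g$, at a time in $[k/3,2k/3]$. In the eigenbasis of $\mu$, the upper left entry of $g$ is zero. On this event the nonzero entries of $A^k$ are thus constant multiples of $e^{\pm(S_1-S_2)}$ and $e^{-S_1-S_2}$, where $S_1$ and $S_2$ are the sums of the logarithmic expansion factors before and after $g$. Hence $k^{-1}\ln\|A^k\|\le\lambda_\mu/3+o(1)$ in probability on this event.

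By bounded convergence, $\limsup\lambda_k<\lambda_\mu$. So $\infty\in\mathcal V(\mu)$.

**The lower bound in case (8).** Here $\lambda_k\to0$ and $\int(\ln r(A))^2d\mu=s^2$, so (2.3) gives $\liminf\sigma_k^2\ge s^2/3$. In case (6) there is no bound to prove.

**The remaining endpoints.** All the sequences constructed so far are supported in $\operatorname{supp}\mu\cup SO(2)\cup\operatorname{supp}\rho$. So if $\mu^j\to\mu$, and values $v_j\in\mathcal V(\mu^j)$ obtained in this way converge to $v$, a diagonal argument gives $v\in\mathcal V(\mu)$.

Conjugate $\mu$ to be upper triangular in case (6) and diagonal in cases (7) and (8). Put
$$u=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},$$
and let $\varepsilon\to0$ in the following families.

- In case (7), the law $(1-\varepsilon)\mu+\varepsilon\delta_u$ is of type (4). This gives the endpoint $s^2$.
- In case (8) with $s>0$, the same law is of type (5). This gives the endpoint $s^2/3$.
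- In case (6), and in case (8) with $s=0$, the law $(1-2\varepsilon)\mu+\varepsilon\delta_u+\varepsilon\delta_b$ is of type (4). This gives the endpoint $0$.
- In case (8), the law $(1-\varepsilon)\mu+\varepsilon\delta_b$ is of type (7). This gives the endpoint $\infty$.

All these approximations converge in total variation. Finally, in case (6) the law is carried by the matrices $\pm\exp(tH_0)$, where
$$H_\varepsilon=\begin{pmatrix}\varepsilon&1\\0&-\varepsilon\end{pmatrix}.$$
Replace $H_0$ by $H_\varepsilon$, and mix the resulting law with $\delta_{\exp H_\varepsilon}$, using a weight in $(0,\varepsilon)$ for which the exponent is nonzero. This gives laws of type (7) that converge weakly to $\mu$, with supports in a common compact set. Hence $\infty\in\mathcal V(\mu)$, and the proof is complete. ∎
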